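# Reducing Probabilistic Chemical Reaction Networks by Direct Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

A molecular device that acts on noisy measurements needs a way to perform inference. Chemical reaction networks (CRNs) can do so by running belief propagation, at the cost of many species. Montes and Sergeant-Perthuis showed that retracting a factor graph shrinks its chemical implementation while preserving beliefs at the surviving variables. Their proof invokes an invariance theorem for the Bethe free energy. We give a short, self-contained proof by three substitutions: solving for the zero species, eliminating the messages at a leaf, and moving a weight across an edge. Each substitution is reversible, so the reduction gives an explicit bijection between normalized steady states.

## 1. Introduction

A cell observes its surroundings only through noisy chemical signals. Designing one that responds sensibly calls for reactions that estimate hidden quantities, and for few enough of them to build.

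**Inference with CRNs.** Napp and Adams (2013) compile a factor graph into a mass-action network whose steady states satisfy the equations of belief propagation (BP). Montes and Sergeant-Perthuis (2026), cited below as MS, give conditions for recognizing such networks (their Theorem 4.7) and identify positive steady states with BP fixed points (Theorem 5.4). From this they obtain their reduction theorem: retractions of the graph induce reductions of the network that preserve BP fixed points (Proposition 6.2 and Lemma 6.3).

The last step rests on the main theorem of Sergeant-Perthuis and Boitel (2025), cited as SP–B. That work uses Galois connections and Möbius functions to compare critical points of Bethe free energies. These are related to BP by the correspondence of Yedidia et al. (2005).

**Contributions.** We work with the steady-state equations throughout.

1. We prove the bijection between steady states and BP fixed points by giving its inverse in closed form (Theorem 5.1). The proof in MS treats only the passage from steady states to fixed points.
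2. We prove the reduction theorem for every SP–B retraction, without free energies, poset topology or any external theorem (Theorem 6.3).
3. We isolate a wiring condition, (W7), that MS use in their proofs but do not list. Compiled networks always satisfy it, so the reduction theorem needs no added hypothesis. For other networks, their Theorem 5.4 is false without it (Example B.1).

The ingredients are known. The steady-state calculation is that of Napp and Adams. Absorbing a leaf is the basic step of inference on trees (Pearl, 1988; Kschischang et al., 2001). Treating variables and factors alike follows Forney (2001). Moving a weight across an edge is a reparameterization (Wainwright et al., 2003), or a diagonal gauge transformation (Chertkov and Chernyak, 2006). In recent related work, ter Horst et al. (2026) study the rescaling of messages, and Watanabe (2026, Corollary 2.6) shows that a leaf does not affect the generic number of complex fixed points of a binary pairwise model. What we add is that these elementary steps suffice for the whole reduction theorem.

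## 2. Main Results

Write $\mathcal N$ for compilation. For a retraction $r:\mathcal F\to\mathcal F'$ we construct a square of bijections

$$
\begin{array}{ccc}
\mathrm{Fix}(\mathcal F)&\longrightarrow&\mathrm{Fix}(\mathcal F')\\
\downarrow&&\downarrow\\
\mathrm{SS}(\mathcal N(\mathcal F))&\longrightarrow&\mathrm{SS}(\mathcal N(\mathcal F')).
\end{array}
$$

Here $\mathrm{Fix}$ denotes normalized BP fixed points and $\mathrm{SS}$ denotes normalized positive steady states.

**Steady states and BP fixed points.** A message is stored in a bundle of species, which also contains a reservoir called its zero species. The reservoir enters only the equation of its own bundle, as a scalar multiplier. Eliminating it leaves the BP equation. This gives the vertical arrows.

**Reduction commutes with compilation.** Every elementary retraction deletes a leaf and then moves at most one weight across an edge. The message leaving a leaf is constant, and no other message depends on the one entering it, so both can be eliminated. Moving a weight is a change of variables. This gives the horizontal arrows.

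All proofs are in Appendix A.

## 3. Background

**Factor graphs.** A factor graph $\mathcal F$ is a finite bipartite graph with variable nodes $i$ and factor nodes $j$. Parallel edges are allowed. A variable $i$ has degree $d_i$ and a finite nonempty state set $E_i$, and we put $E_e=E_i$ for each edge $e$ at $i$.

A state $y\in E_j$ of a factor has one coordinate $y_e\in E_e$ for each edge at $j$. It may also have *private* coordinates, left behind by deleted variables. For a state $y$ of a variable we put $y_e=y$.

Every node $v$ carries a table $\psi_v:E_v\to(0,\infty)$. Tables are strictly positive, as in the theorems of MS. We call $\mathcal F$ *plain* if $\psi_i\equiv1$ whenever $d_i>0$.

**Belief propagation.** An edge $e$ with ends $v,w$ carries two positive vectors $m_{e\to v}$ and $m_{e\to w}$, indexed by $E_e$. These messages form a *BP fixed point* if, for every edge and both orderings of its ends,

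$$
m_{e\to w}(k)\ \propto \sum_{y\in E_v:\ y_e=k}\psi_v(y)\prod_{f\ni v,\ f\ne e}m_{f\to v}(y_f). \tag{1}
$$

The sign $\propto$ means equality up to a positive scalar independent of the state. In a plain graph, (1) is the sum rule when $v$ is a factor and the product rule when $v$ is a variable. Summing a table over its private coordinates does not alter (1).

Rescaling individual messages preserves (1). We write $\mathrm{Fix}(\mathcal F)$ for the fixed points up to such rescaling. The *belief* at $v$ is the probability vector

$$
\beta_v(y)\ \propto\ \psi_v(y)\prod_{f\ni v}m_{f\to v}(y_f).
$$

**Chemical reaction networks.** A CRN $\Gamma$ has finitely many species and reactions, with positive rate constants. Kinetics are mass-action. A steady state is *positive* if every concentration is positive.

## 4. Recognition Conditions and Reconstruction

We restate (W1)–(W6) from MS in terms of rate polynomials. To cover leaves and unary factors, as the examples of MS do, we allow empty catalyst sets and regard the choice of sum bundles as part of the data.

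### 4.1. Stoichiometric conditions (W1–W3)

The species are partitioned into *bundles* $B=\{B_0\}\sqcup\{B_k:k\in E_B\}$, with $E_B\neq\varnothing$. The net effect of each reaction is $B_0\to B_k$ or $B_k\to B_0$, for one bundle $B$ and one $k$.

Let $\mathrm{Cat}(B)$ be the set of other bundles that catalyze reactions changing $B$. We write $z_B=[B_0]$, $x_B=([B_k])_{k\in E_B}$, and $|x_B|$ for the sum of the entries of $x_B$.

### 4.2. Rate conditions (W4–W6)

**(W4)** The reactions with net effect $B_0\to B_k$ have total rate $z_BF_B(x)_k$, where

$$
F_B(x)_k=\sum_a C_B(k;a)\prod_{Q\in\mathrm{Cat}(B)}x_{Q,a(Q)},\qquad C_B\ge 0,
$$

and $a$ runs over the choices of one coordinate from each catalyst bundle.

**(W5)** A bundle $P$ is *product-like* if there are constants $\kappa_{P,k}>0$ and bijections $\theta_{P,B}:E_P\to E_B$ with

$$
F_P(x)_k=\kappa_{P,k}\prod_{B\in\mathrm{Cat}(P)}x_{B,\theta_{P,B}(k)}. \tag{2}
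$$

**(W6)** The *sum bundles* are partitioned into *factor classes* $J$. Each class comes with a set $V_J$ of product-like bundles, called *product bundles*, and a positive table $\psi_J$ on $\prod_{Q\in V_J}E_Q$. The class consists of one bundle $B$ for each $P\in V_J$, and $P$ is called the *target* of $B$. We require $\mathrm{Cat}(B)=V_J\setminus\{P\}$ and

$$
F_B(x)_{\iota(k)}=\kappa_{J\to P}\sum_{y:\ y_P=k}\psi_J(y)\prod_{Q\in V_J\setminus\{P\}}x_{Q,y_Q} \tag{3}
$$

for a constant $\kappa_{J\to P}>0$ and a bijection $\iota:E_P\to E_B$.

### 4.3. Wiring condition (W7)

Link two product bundles when a sum bundle targeting one of them catalyzes the other. The connected components $[P]$ are the *variable classes* of MS.

**(W7)** Each bundle is either a sum bundle or a member of exactly one $V_J$, and not both. If $B_P$ denotes the sum bundle with target $P$, then

$$
\mathrm{Cat}(P)=\{B_Q: Q\in[P],\ Q\ne P\}.
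$$

The coordinates are labeled so that every $\theta$ and $\iota$ is an identity map.

MS use this description of $\mathrm{Cat}(P)$, and this labeling, when they treat product messages in the proof of their Theorem 5.4.

**Theorem 4.1 (Reconstruction).** *Suppose $\Gamma$ satisfies (W1)–(W7). The following data define a plain factor graph $\mathrm{FG}(\Gamma)$:*

- *a variable with state set $E_P$ for each variable class $[P]$;*
- *a factor with table $\psi_J$ for each factor class $J$;*
- *an edge for each product bundle $P$, joining $[P]$ to the class $J$ with $P\in V_J$.*

*The rates determine each $\psi_J$ up to a positive scalar.*

Parallel edges arise exactly when a variable class meets some $V_J$ twice (Example B.2).

## 5. Recovering Belief Propagation

**(R1)** For each $B$ and $k$, the only reaction with net effect $B_k\to B_0$ is the uncatalyzed one, with a rate constant $\rho_B>0$ independent of $k$. For each product bundle, $\kappa_{P,k}=\kappa_P$ is independent of $k$.

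Let $\mathrm{SS}(\Gamma)$ be the set of positive steady states, where two are identified if they have the same vectors $x_B/|x_B|$. As in MS, the conserved totals $z_B+|x_B|$ are not prescribed (see Example B.3).

**Theorem 5.1 (BP implementation).** *Suppose $\Gamma$ satisfies (W1)–(W6) and (R1).*

1. *A positive vector $(z,x)$ is a steady state if and only if*
$$
\frac{\rho_B}{z_B}\,x_B=F_B(x)\qquad\text{for every bundle }B. \tag{4}
$$
2. *The map $(z,x)\mapsto x$ is a bijection from the positive steady states onto the positive solutions of the system $x_B\propto F_B(x)$. Its inverse is given by*
$$
z_B=\rho_B\,\frac{|x_B|}{|F_B(x)|}. \tag{5}
$$
3. *Under (W7), this system is the BP system (1) of $\mathrm{FG}(\Gamma)$. Positive steady states therefore correspond bijectively to BP fixed points, and $\mathrm{SS}(\Gamma)\cong\mathrm{Fix}(\mathrm{FG}(\Gamma))$.*

Inserting (3) and (2) into (4) gives the sum and product equations displayed in Theorem 5.4 of MS.

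*Remark 5.2.* One may add a bundle $M$ that reports the marginal at $i$, with $F_M(x)\propto\beta_i$. It catalyzes nothing, so by (4) it contributes only the equation $x_M\propto\beta_i$. We omit such bundles.

## 6. Categories and the Compilation Functor

### 6.1. Source category

The objects are factor graphs. The morphisms are finite sequences of two moves, neither of which distinguishes variables from factors.

**Pruning.** Let $\ell$ be a node with a single edge $e$, whose other end is $v$. Delete $\ell$ and $e$, and set

$$
\psi'_v(y)=\psi_v(y)\,u(y_e),\qquad\text{where}\quad u(k)=\sum_{y\in E_\ell:\ y_e=k}\psi_\ell(y). \tag{6}
$$

If $v$ is a factor, the coordinate $y_e$ becomes private.

**Shift.** Let $e$ have ends $v,w$, and let $g$ be a positive vector on $E_e$. Set

$$
\psi'_v(y)=\psi_v(y)\,g(y_e),\qquad \psi'_w(y)=\psi_w(y)/g(y_e).
$$

**Lemma 6.1.** *A pruning or shift $\mathcal F\to\mathcal F'$ induces a bijection $\mathrm{Fix}(\mathcal F)\to\mathrm{Fix}(\mathcal F')$. The bijection multiplies each surviving message entrywise by a fixed positive vector, and it preserves the belief at every surviving node.*

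SP–B describe a model by its incidence poset $A$ and a Hamiltonian $H_v:E_v\to\mathbb R$ at each node. In our notation, $(A,H)$ is the factor graph with tables

$$
\psi_j=e^{-H_j},\qquad \psi_i=e^{-c_iH_i},\qquad c_i=1-d_i. \tag{7}
$$

Their message from a factor to $i$ is our $e^{H_i}m_{e\to i}$. When the variable Hamiltonians vanish, (7) is the plain graph with tables $e^{-H_j}$.

The linear points of $A$ are the variables of degree one, and the colinear points are the factors of degree one. For a colinear factor $a$ with neighbor $i$, put $\widehat H=H_i+\ln u$, with $u$ as in (6) for $\ell=a$. An *SP–B retraction* is a sequence of the following steps, recorded in the appendix of MS. Hamiltonians not mentioned are kept, and $d_i,c_i$ refer to the graph before the step.

- **(L)** Delete a linear variable.
- **(C1)** If $d_i=2$, delete $a$ and subtract $\widehat H$ from $H_j$, where $j$ is the other factor at $i$.
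- **(C2)** If $d_i\neq2$, delete $a$ and subtract $\widehat H/(c_i+1)$ from $H_i$.

**Lemma 6.2.** *Each of (L), (C1) and (C2) is a pruning followed by at most one shift.*

The table form of the colinear rule in MS, which multiplies a unary table into a neighboring factor, is also a pruning followed by a shift.

### 6.2. Target category

The objects are CRNs satisfying (W1)–(W7) and (R1). A morphism deletes a set of bundles, together with the reactions that change them, and assigns new rate constants. Deleted species are struck from the reactions they catalyze, as in the worked reduction of MS, and reactions that become identical are merged. A composite deletes the union of the two sets and uses the final rates.

### 6.3. The compilation functor $\mathcal N$

**Action on objects.** Shift the weight $\psi_i^{1/d_i}$ out of each variable $i$ along each of its edges. This gives a plain graph $\bar{\mathcal F}$ with tables $\bar\psi_j$. The step is needed because (C2) stores the deleted factor in a variable table, and the rates must take that table into account. Any other way of shifting to a plain graph would serve equally well.

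For each edge $e$, joining $i$ to $j$, introduce bundles $S^e$ and $P^e$ with coordinate set $E_e$. The network $\mathcal N(\mathcal F)$ has the following reactions, where $\kappa_r$, $\kappa_{\mathrm{prod}}$ and $\gamma_e$ are fixed positive constants.

| Net effect | Catalysts | Rate constant |
|---|---|---|
| $B_k\to B_0$, for all $B,k$ | none | $\kappa_r$ |
| $S^e_0\to S^e_{y_e}$, for $y\in E_j$ | $P^f_{y_f}$, for $f\ni j$, $f\neq e$ | $\gamma_e\bar\psi_j(y)$ |
| $P^e_0\to P^e_k$, for $k\in E_i$ | $S^f_k$, for $f\ni i$, $f\ne e$ | $\kappa_{\mathrm{prod}}$ |

The rates of identical reactions are added, which sums out private coordinates. For plain $\mathcal F$ we have $\bar{\mathcal F}=\mathcal F$, and this is the Napp–Adams network used by MS.

**Action on morphisms.** For $r:\mathcal F\to\mathcal F'$, the reduction $\mathcal N(r)$ deletes $S^e$ and $P^e$ for every removed edge. It replaces $\bar\psi_j$ by $\bar\psi'_j$ in the surviving sum rates, and it keeps $\kappa_r$, $\kappa_{\mathrm{prod}}$ and $\gamma_e$.

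**Theorem 6.3 (Reduction).** *Let $r:\mathcal F\to\mathcal F'$ be an SP–B retraction, or any sequence of prunings and shifts. Put $\Gamma=\mathcal N(\mathcal F)$ and $\Gamma'=\mathcal N(\mathcal F')$.*

1. *Both networks satisfy (W1)–(W7) and (R1). The reduction $\mathcal N(r)$ takes $\Gamma$ to $\Gamma'$, and $\mathcal N$ is a functor.*
2. *There are bijections*
$$
\mathrm{SS}(\Gamma)\cong\mathrm{Fix}(\mathcal F)\cong\mathrm{Fix}(\mathcal F')\cong\mathrm{SS}(\Gamma').
$$
*Under them, the beliefs on $\mathcal F'$ are the beliefs on $\mathcal F$ restricted to the surviving nodes.*
3. *Each surviving bundle $B$ has a positive vector $g_B$, depending only on $r$, such that corresponding steady states satisfy $x'_{B,k}\propto g_B(k)\,x_{B,k}$.*

In either network, the belief at a variable of positive degree is read off as $\beta_i(k)\propto\prod_{e\ni i}[S^e_k]$. An isolated node has no message bundles, and its belief is its normalized table.

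## Future Work

Like the theorems of MS, these results describe the set of steady states. They do not say which one a trajectory approaches. It would be useful to know how to choose the conserved totals of the reduced network so that stability is preserved as well.

## A. Proofs of lemmas and theorems

*Proof of Theorem 4.1.* If $Q\in[P]$ and $Q\ne P$, then (W7) gives $E_P=E_{B_Q}=E_Q$. So each variable has a well-defined state set. The edges at $J$ are the members of $V_J$, so $\psi_J$ is a table on the states of $J$. By (3), its entries are, up to a common scalar, the coefficients of $F_B$ for any $B\in J$. ∎

*Proof of Theorem 5.1.* By (W1)–(W4) and (R1), the mass-action equations are

$$
\dot x_B=z_BF_B(x)-\rho_Bx_B,\qquad \dot z_B=-\sum_k\dot x_{B,k}.
$$

The second derivative vanishes whenever the first does, which proves part 1.

Fix a positive $x$. The unknown $z_B$ appears in (4) only in the equation for $B$, and only as a scalar on the left. That equation has a positive solution $z_B$ exactly when $x_B\propto F_B(x)$. Summing over $k$ shows that the solution is (5). This proves part 2.

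For part 3, consider the edge $P$ from $[P]$ to $J$, and set $m_{P\to J}=x_P$ and $m_{P\to[P]}=x_{B_P}$. By (W7), this matches bundles and messages one to one. The other edges at $J$ form $V_J\setminus\{P\}$, so (3) is $\kappa_{J\to P}$ times the right side of (1) for $v=J$. The other edges at $[P]$ form $[P]\setminus\{P\}$, so by (W7) and (R1), (2) is $\kappa_P$ times the right side of (1) for $v=[P]$. ∎

*Proof of Lemma 6.1.*

*Pruning.* Since $\ell$ has no other edge, $m_{e\to\ell}$ occurs on no right side of (1). Its own equation determines it from the other messages, as a positive vector up to scale, and imposes nothing on them. The equation for the opposite message reads $m_{e\to v}\propto u$. In all remaining equations and surviving beliefs, $\psi_v$ and $m_{e\to v}$ occur only through the product

$$
\psi_v(y)\,m_{e\to v}(y_e)\ \propto\ \psi'_v(y).
$$

These are therefore the equations and beliefs of $\mathcal F'$. Forgetting the two messages on $e$ is the required bijection.

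*Shift.* Put $m'_{e\to v}=m_{e\to v}/g$ and $m'_{e\to w}=g\,m_{e\to w}$, and keep the other messages. The products $\psi_vm_{e\to v}$ and $\psi_wm_{e\to w}$ are unchanged. Hence so are all beliefs, and all equations on edges other than $e$. Each of the two equations on $e$ is multiplied on both sides by $g(k)$ or by $1/g(k)$. The shift by $1/g$ gives the inverse. ∎

*Proof of Lemma 6.2.* In (L), the deleted variable has degree one, so its table in (7) is $1$. Thus $u\equiv1$, and pruning changes no table, as (L) prescribes.

In the colinear cases, deleting $a$ raises $c_i$ to $c_i+1$. Pruning $a$ gives $i$ the table

$$
e^{-c_iH_i}\,u=e^{-(c_i+1)H_i+\widehat H}.
$$

In (C2) this equals $e^{-(c_i+1)H'_i}$, as (7) requires. In (C1) we have $c_i+1=0$, so the table is $e^{\widehat H}$. Shifting it to $j$ leaves $1$ at $i$ and $e^{-H_j+\widehat H}=e^{-H'_j}$ at $j$, again as (7) requires. ∎

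*Proof of Theorem 6.3.* By Lemma 6.2, we may assume that $r$ is a sequence of prunings and shifts.

For each factor $j$ of positive degree, take $J=\{S^e:e\ni j\}$ and $V_J=\{P^e:e\ni j\}$, with $S^e$ targeting $P^e$. The reaction table has the form required by (W1)–(W4). Its second and third rows give (3) and (2), and its first and third rows give (R1). For an edge $e$ at $i$, the third row also shows that $[P^e]=\{P^f:f\ni i\}$, and (W7) follows. Thus $\mathrm{FG}(\Gamma)$ is $\bar{\mathcal F}$ with private coordinates summed out and isolated nodes omitted. Neither change affects (1). The same holds for $\Gamma'$.

Removing the bundles of deleted edges from the reaction table, and replacing $\bar\psi_j$ by $\bar\psi'_j$, gives the reaction table of $\mathcal F'$. So $\mathcal N(r)$ takes $\Gamma$ to $\Gamma'$. An identity changes nothing. A composite removes the union of the edges removed by its parts, and its final rates depend only on the final graph. This proves part 1.

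Theorem 5.1 now gives $\mathrm{SS}(\Gamma)\cong\mathrm{Fix}(\bar{\mathcal F})$ and $\mathrm{SS}(\Gamma')\cong\mathrm{Fix}(\bar{\mathcal F}')$, with the vectors $x_B$ as messages. Since shifts are invertible,

$$
\bar{\mathcal F}\longrightarrow\mathcal F\overset{r}{\longrightarrow}\mathcal F'\longrightarrow\bar{\mathcal F}'
$$

is a sequence of prunings and shifts. Applying Lemma 6.1 to each move proves parts 2 and 3. ∎

## B. Examples

These examples explain the form of our statements and are not used in the proofs. The *triangle* is the plain graph with three binary variables and one factor on each pair.

**Example B.1 ((W7) cannot be omitted).** Compile the triangle with every table equal to

$$
T=\begin{pmatrix}7&2\\2&7\end{pmatrix}.
$$

Then, for every $e$ and $k$, add $S^e_k$ as a further catalyst of the reaction producing $P^e_k$. Conditions (W1)–(W6) and (R1) still hold exactly as MS state them. The variable classes and tables are unchanged, so their reconstruction returns the triangle.

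The triangle has one normalized BP fixed point. Indeed, following a message around the cycle shows that it is a positive eigenvector of $T^3$, hence proportional to $(1,1)$.

In the modified network, give every sum bundle the vector $(2,1)$ and every product bundle the vector $(4,1)$. Then $x_B\propto F_B(x)$ for all $B$, because $T(4,1)^\top=15\,(2,1)^\top$ and the entrywise square of $(2,1)$ is $(4,1)$. The mirror image and the uniform vectors are also solutions. By Theorem 5.1(2), there are at least three normalized positive steady states, and two of these three are not BP fixed points.

**Example B.2 (Parallel edges).** Compile the graph in which one binary variable is joined to one factor by two edges. The network satisfies all the recognition conditions, and both members of $V_J$ lie in one variable class. So (W1)–(W6) do not force distinct members of $V_J$ into distinct classes, contrary to a clause of Theorem 4.7 of MS. Allowing parallel edges makes that clause unnecessary.

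**Example B.3 (Conserved totals).** Compile the triangle with all tables equal to $1/2$ and all other constants equal to $1$. Each bundle $B$ has one catalyst bundle $Q$, and summing (4) gives $|x_B|=z_B|x_Q|$. Around a cycle of six bundles, this forces $\prod z_B=1$. If all totals $z_B+|x_B|$ equal $1$, positivity requires every $z_B<1$, so there is no positive steady state. The bijection of Theorem 5.1 can therefore fail if the totals are prescribed.

**Example B.4 (Beliefs are preserved, messages need not be).** Join binary variables $i,i'$ by a factor $b$ with $\psi_b\equiv1$, and attach to $i$ a unary factor with table $(1,2)$. Absorbing the unary factor into $b$ changes the message from $b$ to $i$ from a multiple of $(1,1)$ to a multiple of $(1,2)$. The belief at $i$ remains $(1/3,2/3)$. Thus $g_B$ in Theorem 6.3 must be allowed to depend on the state. It replaces the scalar $s_B$ that appears in the proof of Lemma 6.3 of MS.
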